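# SGD Learns XOR Quickly, but Can Take Stretched-Exponential Time to Learn It Exactly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glasgow showed that SGD on a two-layer ReLU network reaches logistic loss $o(1)$ on the Boolean XOR problem in training time $O(\log d)$. We ask when the same algorithm first classifies all $2^d$ inputs correctly. For width $p$, a small step size and a small initialization scale $\lambda$, we prove that the logarithm of this time has order
$$\lambda^2\min\big\{p,\ (d/p)^{1/(2\sqrt\pi+1)}\big\}^{\sqrt\pi},$$
up to an additive $O(\log\log d)$. Thus narrow and wide networks become exact in time $O(\log d)$, while networks of intermediate width need time $\exp(d^{\Omega(1)})$. On the narrow side of the peak we also obtain a Fréchet limit law. The delay is caused by a few neurons that are still near the initial saddle when the others make the gradient exponentially small.

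## 1 Introduction

Most guarantees for training neural networks bound the loss on a random input. When the target is a Boolean function, one can ask for more: that the trained network compute it. These goals can differ greatly, since a network with negligible test error may still be wrong on exponentially many inputs.

The XOR function is a good place to measure the difference. Glasgow (2024) proved that minibatch SGD on both layers of a ReLU network reaches loss $o(1)$ in time $O(\log d)$, where time means step size times number of steps. The result holds for all widths from polylogarithmic to polynomial. Its proof follows the neurons that find the signal, and shows that the others have too little mass to affect the loss.

We show that these other neurons decide when the network becomes exact. Theorem 1 gives matching upper and lower bounds on the logarithm of this time. With the initialization in Glasgow's main theorem, it is $O(\log d)$ at the smallest permitted width, about $\exp(d^{0.139})$ at width $d^{0.18}$, and $O(\log d)$ again at width $d^{0.29}$. In the slow regime the test error is already smaller than every inverse polynomial at time $O(\log d)$.

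Our approach is to follow every neuron through the entire run. A neuron leaves the saddle at an exponential rate, loses its irrelevant coordinates in finite time, and then grows at a second exponential rate. The exponent $\sqrt\pi$ is twice the ratio of the second rate to the first. A narrow network has no very late neurons. In a wide network the late neurons average out. At intermediate widths they can be made to outvote the rest.

### 1.1 Related Work

**Learning XOR and sparse parities.** The closest work is Glasgow (2024). Both growth rates appear there, as does the observation that the opposite class shrinks a neuron's irrelevant coordinates. We also borrow its pairing of the inputs $\pm z+\xi$ and its mechanism for balancing the four clusters. The analysis has been extended to Gaussian inputs (Braun and Imaizumi, 2026) and to spurious features (LaBonte and Muthukumar, 2026). Guarantees for parities are also known for other algorithms, including specially scheduled SGD (Barak et al., 2022), regularized Langevin dynamics (Suzuki et al., 2023) and sign SGD (Kou et al., 2024). To our knowledge, no bounds were known on the time that plain SGD needs to become exact in Glasgow's setting.

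**Exact learning and slow convergence.** Under the logistic loss, margins grow only logarithmically in time (Soudry et al., 2018; Lyu and Li, 2020). György et al. (2025) advocate exactness as a learning goal and, using linear classifiers, identify slow convergence as an obstacle to it. Smorodinsky et al. (2026) study convergence rates and robustness for two ReLU neurons on two training points. Our result locates the obstacle in a feature-learning problem and determines its dependence on width.

**Errors caused by untrained weights.** Melamed et al. (2023) construct adversarial examples from a signed sum of weight components that never move because the data lie in a subspace. Our misclassified inputs use the same kind of sum. Here the data are isotropic and the bad inputs lie in their support, so the main task is to find how long the random weights survive.

### 1.2 Organization of Paper

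Section 2 gives the setting and Section 3 the result. Section 4 explains the proof, and Section 5 discusses its limits. Complete proofs are in the Appendix.

### 1.3 Notation

We write $Z$ for a standard Gaussian, $\varphi$ and $\Phi$ for its density and distribution function, and $\tau=\varphi(0)=1/\sqrt{2\pi}$. The symbols $O$ and $\asymp$ hide absolute constants, and $c>0$ is an absolute constant that may change between lines. The symbol $\tilde O$ also hides a power of $\log d$ whose exponent is absolute. In particular, that exponent does not depend on the constant $C$ below.

## 2 Model and Setting

### 2.1 Data

The input $x$ is uniform on $\{\pm1\}^d$ and has label $y(x)=-x_1x_2$. Let $\mu_+=e_1-e_2$ and $\mu_-=e_1+e_2$. We write $x=z+\xi$, where $z\in\{\pm\mu_+,\pm\mu_-\}$ is the cluster center and $\xi$ holds the remaining coordinates. Thus $y(\pm\mu_\epsilon)=\epsilon$.

### 2.2 Training

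The network is $f(x)=\frac1p\sum_{j=1}^p a_j\sigma(w_j\cdot x)$, with $\sigma(t)=\max(t,0)$. Initially the $w_j$ are independent and uniform on the sphere of radius $\lambda$, and $a_j=\epsilon_j\lambda$ for independent uniform signs $\epsilon_j$.

The loss is $2\log(1+e^{-yf})$. With $G(t)=2/(1+e^t)$, one step of SGD is
$$w_j\leftarrow w_j+\eta\,a_j\hat{\mathbb E}\big[G(yf)\,y\,\mathbf 1(w_j\cdot x>0)\,x\big],\qquad a_j\leftarrow a_j+\eta\,\hat{\mathbb E}\big[G(yf)\,y\,\sigma(w_j\cdot x)\big].$$
Here $\hat{\mathbb E}$ averages over a fresh minibatch of any size $m\ge1$. Step $k$ occurs at time $k\eta$.

The network is *exact* if $y(x)f(x)>0$ for every $x\in\{\pm1\}^d$. Let $T$ be the first time at which it is exact.

Throughout, $C$ is a sufficiently large constant, $\theta=\log^{-C}d$, and
$$1/\theta\le p\le\theta^4d,\qquad 0<\lambda\le\theta,\qquad 0<\eta\le d^{-C}.\tag{1}$$

## 3 Main Result

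Define
$$N=\min\big\{p,\ (d/p)^{1/(2\sqrt\pi+1)}\big\},\qquad N_0=\min\big\{N,\ \sqrt{\theta p}/\lambda\big\}.$$
If $\lambda\le\sqrt{\theta/p}$, then $N_0=N$ at every width.

**Theorem 1.** *Assume (1). For every $\delta>0$ there is $K$ such that, for large $d$, the following hold with probability at least $1-\delta$.*

1. *$T\ge\exp\big(\lambda^2N_0^{\sqrt\pi}/K\big)$.*
2. *If $N_0=N$, then $T\le K\log(d)\exp\big(K\lambda^2N^{\sqrt\pi}\big)$.*
3. *If $\lambda^2N_0^{\sqrt\pi}\to\infty$, then at some time $O(\log d)$ the population loss is $o(1)$ and the test error is at most $\exp(-p/\lambda^4)$.*

*Moreover, suppose that $N_0=p=o(d^{1/(2\sqrt\pi+2)})$ and $\lambda^2p^{\sqrt\pi}/\log\log d\to\infty$. Then, for an absolute constant $c_0>0$ and every $x>0$,*
$$\mathbb P\big[\log T\le x\lambda^2p^{\sqrt\pi}\big]\longrightarrow\exp\big(-c_0x^{-1/\sqrt\pi}\big).$$

Glasgow's main theorem is stated with $\lambda=\theta/\sqrt p$, and its restatement in that paper's appendix uses $\lambda=\theta$. Substituting these two scales gives the following.

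**Corollary 2.** *Let $p=\lceil d^\alpha\rceil$ with $0<\alpha<1$ fixed. The following hold in probability.*

| Scale | Width exponent | Time to exactness |
|---|---|---|
| $\theta/\sqrt p$ | $\alpha\le\frac1{2\sqrt\pi+2}\approx0.180$ | $\log T=d^{(\sqrt\pi-1)\alpha+o(1)}$ |
| $\theta/\sqrt p$ | $\frac1{2\sqrt\pi+2}\le\alpha<\frac{\sqrt\pi}{3\sqrt\pi+1}\approx0.281$ | $\log T=d^{\frac{\sqrt\pi(1-\alpha)}{2\sqrt\pi+1}-\alpha+o(1)}$ |
| $\theta/\sqrt p$ | $\alpha>\frac{\sqrt\pi}{3\sqrt\pi+1}$ | $T=O(\log d)$ |
| $\theta$ | $\alpha\le\frac2{2\sqrt\pi+3}\approx0.306$ | $\log T\ge d^{\sqrt\pi\alpha/2-o(1)}$ |
| $\theta$ | $\alpha>\frac2{2\sqrt\pi+3}$ | $\log T=d^{\frac{\sqrt\pi(1-\alpha)}{2\sqrt\pi+1}+o(1)}$ |

*For both scales, $T=O(\log d)$ at the extreme widths $p=1/\theta$ and $p=\theta^4d$.*

## 4 Proof Overview

Let $\gamma_z=y(z)\mathbb E_\xi f(z+\xi)$ be the mean margin on cluster $z$. We use the clock $s$ defined by
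$$\frac{ds}{dt}=\bar G:=\frac14\sum_zG(\gamma_z),\tag{2}$$
and primes on dynamical quantities denote derivatives in $s$. For a neuron $w$ with sign $\epsilon$, put
$$A=\|w\|,\quad u=w\cdot\mu_\epsilon,\quad v=w\cdot\mu_{-\epsilon},\quad w_{3:d}=rn\ \ (r\ge0,\ \|n\|=1),\quad b=u/r,\quad\beta=v/r.$$

### 4.1 The Ideal Neuron

Suppose that $n\cdot\xi$ were Gaussian, $v=0$, the two layers were balanced, and all inputs had equal loss. Then the neuron would obey
$$u'=A\big(\Phi(b)-\tfrac12\big),\qquad r'=\tfrac A2\big(\varphi(b)-\tau\big),\qquad A^2=r^2+u^2/2.\tag{3}$$
It follows that
$$b'=F(b):=\sqrt{1+b^2/2}\,\Big[\Phi(b)-\tfrac12+\tfrac b2\big(\tau-\varphi(b)\big)\Big].$$
The function $F$ is odd and analytic, with $F(b)=\tau b+O(b^3)$ near zero and $F(b)\asymp b(1+b)$ for $b>0$. Hence $b$ blows up, and $r$ vanishes, in finite time. We linearize the motion by setting
$$h(b)=\operatorname{sign}(b)\exp\Big(-\tau\int_{|b|}^\infty\frac{dx}{F(x)}\Big)\in(-1,1).$$
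Since $\tau/F(x)-1/x$ is odd and analytic, $h$ is analytic at zero. Also $dh/db\asymp(1+|b|)^{-2}$. Along (3) we have $h'=\tau h$, and we continue $h$ past $\pm1$ by this equation.

Along (3), $(\log A)'$ equals
$$\Psi(h):=\frac{b(\Phi(b)-\frac12)+\varphi(b)-\tau}{2\sqrt{1+b^2/2}}.$$
This is $O(h^2)$ near zero and tends to $\sqrt2/4$ as $|h|\to1$. Set $\Psi=\sqrt2/4$ for $|h|\ge1$, and define
$$\mathcal A(h)=\exp\int_0^h\frac{\Psi(x)}{\tau x}\,dx.$$
Let $(U(h),R(h))$ be the pair $(u,r)$ with norm $A=\mathcal A(h)$ and coordinate $h$. For $|h|\ge1$ this means $R=0$ and $U=\sqrt2\operatorname{sign}(h)\mathcal A$.

The function $U$ is odd, and $R$ and $\mathcal A$ are even. All three are continuous. They are smooth on $[-1,1]$, because (3) is smooth up to $r=0$ when $u\ne0$. Finally,
$$R(h)\asymp(1-|h|)_+,\qquad \mathcal A(h)=\mathcal A(1)|h|^{\sqrt\pi/2}\quad\text{for }|h|\ge1.$$

### 4.2 Tracking Every Neuron

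Let $B(s)=e^{\tau s}/\sqrt d$ and $X_j=\sqrt d\,h(b_j(0))$. The $X_j$ are independent and approximately Gaussian.

**Lemma 3** (Informal; see Lemma 8). *Every neuron satisfies $h_j/B=X_j+o(1/N_0)$ and $A_j\approx\lambda\mathcal A(h_j)$. It keeps its initial direction $n_j$ until $|h_j|\approx1$. Once $B\ge1$, all four margins have order $\lambda^2B^{\sqrt\pi}$.*

The difficulty is the precision. The last neuron starts with $|b|\approx1/(p\sqrt d)$, which is below the resolution of the Berry–Esseen theorem. Even a slight imbalance between the clusters could push it off the saddle. We therefore need a finer central limit theorem, together with a bound of $\tilde O(p^{-1/2})$ on differences between margins that may themselves be polynomially large.

### 4.3 Counting the Late Neurons

About $p/B$ neurons still have $|h_j|<1$. By choosing $\xi$, one can make their output as large as $(\lambda^2/p)\sqrt{dp/B}$, and no larger. The network therefore becomes exact when either none remain, so that $B\approx p$, or their output falls below the margin $\lambda^2B^{\sqrt\pi}$. The earlier of these events occurs at $B\approx N$. By (2), the logarithm of the elapsed time is essentially the margin at that point.

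## 5 Conclusion and Discussion

For XOR, the time to reach small loss is insensitive to width. The time to become exact rises to a stretched exponential and then falls again. We note three limits of the result.

**Larger initialization.** For $\lambda=\theta$ and $p=d^\alpha$ with $\alpha<0.305$, we prove a stretched-exponential lower bound but no matching upper bound. Interactions between neurons then exceed the spacing $1/p$ of the $X_j$, so a second-order analysis seems necessary.

**Larger steps.** We work at the small end of Glasgow's range of step sizes, where sampling noise is negligible. We do not treat steps of size $1/\mathrm{polylog}(d)$, which give near-linear sample complexity.

**Other algorithms.** In the clock $s$, exactness always occurs by $O(\log d)$, as Lemma 9 shows. This suggests that dividing the step size by the current loss removes the delay, but we have not analyzed that algorithm.

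## Appendix A. Notation and Organization

We keep the definitions of Section 4. Put $L=\log d$ and consider $0\le s\le L/\tau$, so that $d^{-1/2}\le B\le d^{1/2}$. Define
$$\kappa=\frac{\lambda}{\sqrt p}+\frac1{\theta\sqrt d},\qquad H=\theta^{-1/10},\qquad \Gamma(s)=\lambda^2\max(1,B)^{\sqrt\pi},\qquad \mathcal E(s)=\kappa+\frac{H\min(1,\Gamma)}{\sqrt p}.$$
Since $C$ is large, every factor hidden by $\tilde O$ is $o(H)$. From (1),
$$d^{-1/2}\le\theta\kappa,\qquad\kappa\sqrt p\le2\theta,\qquad\mathcal E\le2\theta^{2/5},\qquad\mathcal E\le2\kappa\max(1,B).\tag{4}$$
For the last inequality, use $\min(1,\Gamma)\le\Gamma^{1/\sqrt\pi}=\lambda^{2/\sqrt\pi}\max(1,B)$ and $2/\sqrt\pi>1.1$.

Appendix B collects the probabilistic estimates. Appendix C analyzes the dynamics deterministically, and Appendix D proves Theorem 1.

## Appendix B. Auxiliary Lemmas

### B.1 From SGD to a Flow

**Lemma 4.** *With probability $1-d^{-\omega(1)}$ there are piecewise linear paths $w_j(t)$, starting at the initial weights, with the following property. Put $f=\frac1p\sum_j\epsilon_j\|w_j\|\sigma(w_j\cdot x)$. As long as all $\|w_j\|\in[\lambda/d,\lambda d]$ and $\int_0^t\mathbb EG(yf)\le L^2$, the function $f$ is within $\lambda^2d^{-50}$ of the SGD network on the cube, and*
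$$\frac{dw_j}{dt}=\epsilon_j\|w_j\|\,\mathbb E[G(yf)\,y\,\chi_j(x)\,x]+O\big(\lambda d^{-40}\,\mathbb EG(yf)\big).$$
*Here $\chi_j(x)\in\{0,1\}$ equals $\mathbf 1(w_j\cdot x>0)$ whenever $|w_j\cdot x|>\lambda d^{-50}$.*

*Proof.* Use hats for the current SGD iterate, and put $\hat G=G(y\hat f)$. Define $(w_j,a_j)(t)$ by integrating the population update evaluated at this iterate. Stop when some $|\hat a_j|$ or $\|\hat w_j\|$ exceeds $2\lambda d$, or when $\int\mathbb E\hat G$ exceeds $2L^2$.

At multiples of $\eta$, the difference between iterate and path is a martingale. Each coordinate has increments at most $M=O(\eta\lambda d^{3/2})$. Since $G^2\le2G$, its total conditional variance is at most $V=O(\eta\lambda^2d^3L^2)$, however many steps are taken. By Freedman (1975), it ever exceeds $x$ in absolute value with probability at most $2e^{-x^2/(2V+2Mx)}$. Hence, for large $C$, every neuron stays within $\lambda d^{-60}$ of its path.

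Take $\chi_j=\mathbf 1(\hat w_j\cdot x>0)$. Then
$$\frac d{dt}\big(a_j^2-\|w_j\|^2\big)=2\,\mathbb E\big[\hat Gy\chi_j\,(a_j\hat w_j-\hat a_jw_j)\cdot x\big],$$
whose integral is at most $\lambda^2d^{-58}$ in absolute value. Thus $a_j=\epsilon_j\|w_j\|+O(\lambda d^{-57})$ while $\|w_j\|\ge\lambda/d$. Both conclusions follow, because $\log G$ is 1-Lipschitz. These estimates also rule out stopping while the stated conditions hold. ∎

From now on, $w_j$, $f$ and the clock (2) refer to these paths.

### B.2 Rademacher Sums at Fine Scales

The next lemma is a version of the estimate of Klartag and Sodin (2012) that is stable under perturbation of the coefficients.

**Lemma 5.** *Let $n_0$ be a uniform unit vector in $\mathbb R^{d-2}$. With probability $1-d^{-\omega(1)}$, the following hold for every unit vector $n$ with $\|n-n_0\|\le\kappa$, every interval $I$ and every real $b$:*

*(a) $\ |\mathbb P(n\cdot\xi\in I)-\mathbb P(Z\in I)|=\tilde O\big(\theta\kappa^2\min(|I|,1)+\kappa/\sqrt d\big)$, which is always $\tilde O(\theta\kappa^2)$;*

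*(b) $\ |\mathbb E\sigma(n\cdot\xi-b)-\mathbb E\sigma(Z-b)|=\tilde O(\theta\kappa^2)$;*

*(c) $\ \|\mathbb E[\mathbf 1(n\cdot\xi>b)\xi]-\varphi(b)n\|=\tilde O(\sqrt\theta\kappa)$.*

*Proof.* We prove (a) and (b) for $\|n-n_0\|\le5\kappa$. Write $n_0=\zeta/\|\zeta\|$ with $\zeta$ standard Gaussian. With the stated probability, $\|n_0\|_\infty\le L/\sqrt d$ and
$$\operatorname{dist}(tn_0,\pi\mathbb Z^{d-2})\ge c\min(|t|,\sqrt d)\qquad\text{for }|t|\le d.$$
To see the second claim, write $tn_0=\rho\zeta$. For $|\rho|\le1$, use the linearly many coordinates with $\frac12\le|\zeta_i|\le1$. For fixed $1\le|\rho|\le2\sqrt d$, each $\rho\zeta_i$ has distance at least $c$ from $\pi\mathbb Z$ with probability at least $c$. A Chernoff bound and a net in $\rho$ finish the argument.

By the triangle inequality, $n$ satisfies the same distance bound, with a smaller constant, for $|t|\le t_0:=c\sqrt d/\kappa$. Therefore the characteristic function $\psi(t)=\prod_i\cos(tn_i)$ satisfies $|\psi(t)|\le e^{-cL^2}$ for $L\le|t|\le t_0$. For $|t|\le2L$,
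$$|\psi(t)-e^{-t^2/2}|\le t^4\|n\|_4^4=\tilde O(d^{-1}+\kappa^4)=\tilde O(\theta\kappa^2).$$

Multiply $\psi$ by a smooth even cutoff that equals one on $[-L,L]$ and is supported on $[-2L,2L]$. The result $\psi^*$ is the Fourier transform of a signed density of total mass one, uniformly within $\tilde O(\theta\kappa^2)$ of $\varphi$. Since this density is bounded, Esseen's smoothing inequality (Feller, 1971, XVI.3) bounds the distance between the distribution functions of $\psi$ and $\psi^*$ by
$$O\Big(\int_{-t_0}^{t_0}\frac{|\psi-\psi^*|}{|t|}\,dt+\frac1{t_0}\Big)=O(\kappa/\sqrt d).$$
Together with subgaussian tails outside $[-L,L]$, this proves (a). Integrating (a) proves (b).

For (c), the vector $V=\mathbb E[\mathbf 1(n\cdot\xi>b)\xi]$ is a subgradient at $n$ of the convex function $w\mapsto\mathbb E\sigma(w\cdot\xi-b)$. By (b), on the $\kappa$-ball around $n$ this function is within $\tilde O(\theta\kappa^2)$ of $\mathbb E\sigma(\|w\|Z-b)$. The latter has gradient $\varphi(b)n$ at $n$, and its Hessian is bounded uniformly in $b$. Taking $t=\sqrt\theta\kappa$ and any unit vector $e$ gives
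$$tV\cdot e\le t\varphi(b)\,n\cdot e+\tilde O(t^2).\qquad∎$$

### B.3 The Initialization

Condition each neuron on $\|(w_j(0))_{1:2}\|\le\lambda L^{3/4}/\sqrt d$. This changes probabilities by $d^{-\omega(1)}$, and leaves the neurons independent and the $n_j(0)$ uniform.

Before conditioning, $b_j(0)$ is a scaled Student variable. Hence the $X_j$ are copies of a symmetric variable $X$, independent of the sign $\epsilon$, with $|X|\le L$ and $\mathbb EX^4=O(1)$. Its density is bounded and converges locally uniformly to a centered Gaussian density.

Define reference neurons by $A_j^*=\lambda\mathcal A(BX_j)$ and
$$w_j^*=\tfrac\lambda2U(BX_j)\mu_{\epsilon_j}+\tfrac12e^{-\tau s}v_j(0)\mu_{-\epsilon_j}+\lambda R(BX_j)n_j(0).$$
Let $f^*=\frac1p\sum_j\epsilon_jA_j^*\sigma(w_j^*\cdot x)$.

**Lemma 6.** *With probability $1-o(1)$, Lemma 5 applies to every $n_j(0)$, and the following hold.*

- **(I1)** *For all unit vectors $\alpha\in\mathbb R^p$, $\ \|\sum_j\alpha_jn_j(0)\|\le2$ and $\|\sum_j\alpha_jn_j(0)\|_1\ge\sqrt d/2$.*
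- **(I2)** *$\frac1p\sum_jX_j^2=O(1)$. For each sign $\epsilon$ and interval $I$, the fraction of $j$ with $\epsilon_j=\epsilon$ and $X_j\in I$ is within $L/\sqrt p$ of $\frac12\mathbb P(X\in I)$.*
- **(I3)** *For all $z$ and all $s$ with $B\le L^{-3}$, $\ \mathbb E_\xi|f^*(z+\xi)-f^*(-z+\xi)|=\tilde O(\lambda^2B/\sqrt p)$.*

*Proof.* For (I1), represent the $n_j(0)$ as normalized Gaussian vectors. A fixed unit combination of the unnormalized vectors has Euclidean norm within one percent of $\sqrt d$, and $\ell_1$ norm within one percent of $d\sqrt{2/\pi}$, except with probability $e^{-cd}$. A net of size $e^{O(p)}=e^{o(d)}$ gives the claim.

Property (I2) follows from the Chebyshev and Dvoretzky–Kiefer–Wolfowitz inequalities.

For (I3), the difference is an average of $p$ independent terms of size $\tilde O(\lambda^2B)$. Negating the first two coordinates of $w_j(0)$ negates the $j$th term, so each term is centered. For fixed $(s,\xi)$, Hoeffding's inequality gives the bound except with probability $d^{-\omega(1)}$. Now average over $\xi$, apply Markov's inequality, and take a union bound over a $d^{-2}$-net in $s$. ∎

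## Appendix C. Tracking the Neurons

Put $q(x)=G(yf(x))/\bar G$ and $q_z=G(\gamma_z)/\bar G$.

A neuron is *live* until $|b_j|$ first reaches $d^{10}$, and *collapsed* afterwards. While it is live, set $h_j=h(b_j)$. After collapse, continue $h_j$ by $h_j'=\tau h_j$. Finally, put $\lambda_j=A_j/\mathcal A(h_j)$.

**Definition 7.** The network is *tracked* at $s$ if the following hold.

- **(T1)** For all $j$, $\ |h_j/B-X_j|\le H\kappa$ and $|\log(\lambda_j/\lambda)|\le H\mathcal E$.
- **(T2)** Live neurons have $\|n_j-n_j(0)\|\le\kappa$ and $|\beta_j|\le H\mathcal E$. Collapsed neurons have $\|w_j-\frac12u_j\mu_{\epsilon_j}\|\le2d^{-10}A_j$.
- **(T3)** For all $z$, $\ |q_z-1|\le\mathcal E$.
- **(T4)** If $B\le L^{-3}$, then $|v_j-e^{-\tau s}v_j(0)|\le\lambda H\kappa B$ for all $j$.

**Lemma 8.** *On the events of Lemmas 4 and 6, the network is tracked for all $s\le L/\tau$. Moreover, $|\gamma_z|=O(\Gamma)$ throughout, and $\gamma_z\asymp\Gamma$ when $B\ge1$. As $B,d\to\infty$, we have $\gamma_z/\Gamma\to c_*$ uniformly, for an absolute constant $c_*>0$.*

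The proof is by continuity. Assuming that the network has been tracked so far, we show that every inequality in Definition 7 holds strictly. At $s=0$, (T1), (T2) and (T4) are immediate, with $|\beta_j|\le\kappa$ and $|\log(\lambda_j/\lambda)|\le\kappa$. These bounds suffice for (11) and (13) below, which give (T3) at $s=0$.

By (T1), $A_j\asymp\lambda(1+|h_j|)^{\sqrt\pi/2}$. With (I2), this gives
$$A_j\asymp\lambda\ \text{ for live }j,\qquad A_j\le\lambda\sqrt d\ \text{ for all }j,\qquad\frac1p\sum_jA_j^2=O(\Gamma).\tag{5}$$

### C.1 Fluctuations Within a Cluster

Let
$$Q=\frac1p\Big(\sum_{j\text{ live}}A_j^2r_j^2\Big)^{1/2}.$$
By (I1), (T2) and (4), the matrix of live directions $n_j$ has operator norm at most 3. Separating the two signs of neurons, $f(z+\xi)$ is therefore a difference of two convex functions of $\xi$, each with Lipschitz constant at most
$$\Lambda=3Q+2\lambda^2d^{-9}=O(\lambda^2/\sqrt p)=O(\theta\kappa).$$
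A convex $\Lambda$-Lipschitz function of independent signs is subgaussian about its mean with parameter $O(\Lambda)$ (Talagrand, 1995). Hence
$$\mathbb P_\xi\big[|yf(z+\xi)-\gamma_z|>t\big]=O\big(e^{-ct^2p/\lambda^4}\big),\qquad\|q(z+\xi)-q_z\|_{L^2(\xi)}=O(\theta\kappa).\tag{6}$$
In particular $\mathbb Eq=1+o(1)$. The conditions of Lemma 4 thus hold strictly, and each neuron satisfies
$$w'=\epsilon A\,\mathbb E[q\,y\,\chi\,x]+O(\lambda d^{-40}).\tag{7}$$

### C.2 Live Neurons

A live neuron has $r\ge c\lambda d^{-10}$. By Lemma 5(a), $\chi$ differs from $\mathbf 1(w\cdot x>0)$ with probability $\tilde O(\kappa/\sqrt d)$. Applying Cauchy–Schwarz, (6) and Lemma 5 to (7) gives
$$w'=\frac{\epsilon A}4\sum_zy(z)\,q_z\Big[\Phi\Big(\frac{w\cdot z}r\Big)z+\varphi\Big(\frac{w\cdot z}r\Big)n\Big]+\tilde O(\sqrt\theta\kappa A).\tag{8}$$
By (T3), its components are
$$u'=A\big[\Phi(b)-\tfrac12+O(\mathcal E)\big],\quad v'=-A\big[\Phi(\beta)-\tfrac12+O(\mathcal E)\big],\quad r'=\tfrac A2\big[\varphi(b)-\varphi(\beta)+O(\mathcal E)\big].$$
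Since $\beta=o(1)$, these equations imply
$$|\beta|'\le\frac Ar\big(-\tau|\beta|/3+O(\mathcal E)\big).$$
As $\mathcal E$ is nondecreasing, we obtain $|\beta|=O(\mathcal E)$. It follows that $b'=F(b)+O(\mathcal E(1+b^2))$, and therefore
$$h'=\tau h+O(\mathcal E),\qquad(\log A)'=\Psi(h)+O(\mathcal E).\tag{9}$$

Equation (8) also gives $\|n'\|=\tilde O(\sqrt\theta\kappa A/r)$. When $|b|\le1$ we have $A/r=O(1)$. When $|b|\ge1$ we have $A/r=O((\log|b|)')$. Thus the integral of $A/r$ over the live period is $O(L)$, and $\|n-n(0)\|=o(\kappa)$. This improves (T2) for live neurons.

### C.3 Collapsed Neurons

Put $\tilde w=w-\frac12u\mu_\epsilon$. At the moment of collapse, $\|\tilde w\|=(\sqrt2+o(1))d^{-10}A$.

On each of the clusters $\pm\mu_\epsilon$, the activation $\chi$ is constant and $\tilde w\cdot x$ has mean zero. On the other two clusters, $w\cdot x=\tilde w\cdot x$. Conditional on their union, this is a Rademacher sum of variance at least $\|\tilde w\|^2$, so Khintchine's inequality gives $\mathbb E\sigma(\tilde w\cdot x)\ge c\|\tilde w\|$. By (6), (7) and (T3),
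$$\tilde w\cdot\tilde w'\le-cA\|\tilde w\|+O(A\lambda d^{-40}).$$
Hence $\|\tilde w\|$ never exceeds its value at collapse.

Let $z\in\{\pm\mu_\epsilon\}$ be the center with $w\cdot z=|u|$. Taking the inner product of (7) with $w$ gives
$$(\log A)'=\tfrac{\sqrt2}4\,q_z+O(\theta\kappa).\tag{10}$$
So $A$ increases, which improves (T2) for collapsed neurons.

Since $|h|\ge1-O(d^{-10})$ after collapse, (9) holds for these neurons as well. The function $\Psi(h)/h$ is bounded, so every neuron has $(\log\lambda_j)'=O(\mathcal E)$. Consequently $\lambda_j=\lambda(1+O(L\mathcal E))$, which improves the second part of (T1).

### C.4 Precision Near the Saddle

We claim that $h'=\tau h+\tilde O(\kappa B)$ at all times. For $B\ge L^{-3}$, this follows from (9) and (4).

Suppose that $B\le L^{-3}$. All neurons are live, $\mathcal E\le2\kappa$, and $|b_j|+|\beta_j|=\tilde O(B)$. By (T1), (T2) and (T4),
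$$|A_j-A_j^*|+\|w_j-w_j^*\|=\tilde O(\lambda H\kappa),\qquad|(w_j-w_j^*)\cdot z|=\tilde O(\lambda H\kappa B).$$
Now write
$$f(z+\xi)-f(-z+\xi)=\frac1p\sum_j\epsilon_jA_j\int_{-w_j\cdot z}^{w_j\cdot z}\mathbf 1(w_j\cdot\xi+t>0)\,dt.$$
Each integration interval has length $\tilde O(\lambda B)$. For each $t$, replacing $w_j$ by $w_j^*$ changes the indicator with probability $\tilde O(H\kappa)$, by Hoeffding's inequality and Lemma 5(a). Thus replacing $f$ by $f^*$ changes the display by $\tilde O(\lambda^2H\kappa B)$ in $L^1(\xi)$.

In this period $\bar G=1+o(1)$, and $G$ is Lipschitz. Together with (I3), this gives
$$\mathbb E_\xi|q(z+\xi)-q(-z+\xi)|\le\kappa B.$$
Writing $\mu=\mu_\epsilon$, equation (7) therefore yields
$$u'=\tfrac A2\,\mathbb E_\xi\big[q(\mu+\xi)\big(\chi(\mu+\xi)-\chi(-\mu+\xi)\big)\big]+O(A\kappa B).$$

Outside an event of probability $\tilde O(\kappa/\sqrt d)$, the difference of activations equals $\operatorname{sign}(b)\mathbf 1(|n\cdot\xi|<|b|)$. Also $q\le3$, and by (6) we have $q=1+O(\kappa)$ except with probability $d^{-\omega(1)}$. Lemma 5(a) and $B\ge d^{-1/2}$ now give the first equation below. The second follows in the same way.
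$$u'=A\big[\Phi(b)-\tfrac12+\tilde O(\kappa B)\big],\qquad v'=-A\big[\Phi(\beta)-\tfrac12+\tilde O(\kappa B)\big].$$

In the equation for $b'$, the $O(\kappa)$ error in $r'/r$ is multiplied by $b=\tilde O(B)$. So $b'=F(b)+\tilde O(\kappa B)$, which proves the claim. Integrating it gives $|h_j/B-X_j|=\tilde O(\kappa)$, improving (T1).

Finally, $|\beta|=O(\kappa)$ and $A/r=1+\tilde O(B^2)$, so $v'=-\tau v+\tilde O(\lambda\kappa B)$. Integrating this improves (T4).

### C.5 Balance of the Four Margins

It remains to improve (T3). Define
$$M_{z,\epsilon}(h)=\epsilon\,y(z)\,\mathcal A(h)\,\mathbb E\sigma\big(\tfrac12U(h)\,z\cdot\mu_\epsilon+R(h)Z\big),\qquad\hat\gamma_z=\frac1p\sum_j\lambda_j^2M_{z,\epsilon_j}(h_j).$$
The function $M_{z,\epsilon}$ is continuous, and smooth on $[-1,1]$. On each remaining half-line it is a constant multiple of $|h|^{\sqrt\pi}$. Using Lemma 5(b) and $|\beta_j|=O(\mathcal E)$ for live neurons, and (T2) for collapsed neurons, we get
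$$\gamma_z=\hat\gamma_z+O(\lambda^2\mathcal E).\tag{11}$$

Suppose that functions $g_\pm$ have supremum norm and total variation at most $V$ on $[-2LB,2LB]$. The density of $X$ is bounded and $H\kappa\le p^{-1/2}$. So (I2), (T1) and integration by parts give
$$\frac1p\sum_jg_{\epsilon_j}(h_j)=\mathbb E\,g_\epsilon(BX)+\tilde O(V/\sqrt p).\tag{12}$$
In particular,
$$\hat\gamma_z=\lambda^2\mathcal M(B)+\tilde O\big(\Gamma(p^{-1/2}+\mathcal E)\big),\qquad\mathcal M(B):=\mathbb E\,M_{z,\epsilon}(BX).\tag{13}$$

The average of $M_{z,\epsilon}(\pm h)$ over both signs and both values of $\epsilon$ is
$$\tfrac14\mathcal A\;\mathbb E\big[\sigma(U+RZ)+\sigma(-U+RZ)-2\sigma(RZ)\big].$$
This does not depend on $z$, is nonnegative, and equals $\frac{\sqrt2}4\mathcal A(1)^2|h|^{\sqrt\pi}$ for $|h|\ge1$. Hence $\mathcal M(B)\asymp B^{\sqrt\pi}$ for $B\ge1$, and $\mathcal M(B)/B^{\sqrt\pi}$ tends to a constant $c_*>0$ as $B,d\to\infty$. This proves the assertions about $\gamma_z$ in Lemma 8.

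Let $Y=\max_z\hat\gamma_z-\min_z\hat\gamma_z$. We show that
$$Y=\tilde O\big(\min(1,\Gamma)/\sqrt p\big).\tag{14}$$
For $B\le1$ this follows from (13). For $B\ge1$ we differentiate $\hat\gamma_z$, considering two kinds of summands.

- If $|h_j|>1$, the summand vanishes unless neuron $j$ points toward $z$. In that case it is a constant multiple of $A_j^2$, and by (10) its logarithmic derivative is $q_z/\sqrt2+O(\theta\kappa)$.
- If $|h_j|<1$, the summand is $\lambda^2M+O(\lambda^2L\mathcal E)$. By (9), its derivative is $\lambda^2\tau h_j\,\partial_hM+O(\lambda^2L\mathcal E)$.

The function $J_{z,\epsilon}=\big(\tau h\,\partial_hM_{z,\epsilon}-M_{z,\epsilon}/\sqrt2\big)\mathbf 1(|h|<1)$ has bounded variation. Using (5), (12) and $\lambda^2\mathcal E=O(\Gamma/\sqrt p)$, we obtain
$$\hat\gamma_z'=\frac{q_z}{\sqrt2}\,\hat\gamma_z+\lambda^2\,\mathbb EJ_{z,\epsilon}(BX)+\tilde O(\Gamma/\sqrt p).$$
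By symmetry, the middle term does not depend on $z$.

Let $z_1$ and $z_2$ attain the maximum and minimum in $Y$. The margins are positive, and $\log G$ has slope in $[-1,-\frac12]$ on $[0,\infty)$. So (11) gives $q_{z_1}-q_{z_2}\le-cY+O(\lambda^2\mathcal E)$. We also have $\lambda^2\mathcal E\le p^{-1/2}$ and
$$q_{z_1}\hat\gamma_{z_1}-q_{z_2}\hat\gamma_{z_2}=q_{z_1}Y+(q_{z_1}-q_{z_2})\hat\gamma_{z_2}.$$
It follows that, almost everywhere,
$$Y'\le\big(1/\sqrt2+\mathcal E-c\Gamma\big)Y+\tilde O(\Gamma/\sqrt p).$$

Since $\Gamma'/\Gamma=1/\sqrt2$ and $\int\mathcal E\,ds=o(1)$, Grönwall's inequality gives $Y/\Gamma=\tilde O(p^{-1/2})$. Once $c\Gamma\ge2$, the same differential inequality gives $Y'\le\Gamma(-cY/2+\tilde O(p^{-1/2}))$, so $Y$ stays $\tilde O(p^{-1/2})$. This proves (14).

Finally, $|q_z-1|=O(Y+\lambda^2\mathcal E)=o(\mathcal E)$. This improves (T3) and completes the proof of Lemma 8. ∎

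## Appendix D. Proof of Theorem 1

We work on the event of Lemma 8. Let $D=\sum_{j\text{ live}}(1-|h_j|)^2$, so that $Q\asymp\lambda^2\sqrt D/p$.

**Lemma 9.** *There is an absolute constant $c_1>0$ such that the SGD network is*

- *exact if $B\ge1$ and $D\le c_1p^2B^{2\sqrt\pi}/d$;*
- *not exact if $D\ge c_1^{-1}p^2\max(1,B)^{2\sqrt\pi}/d$.*

*Proof.* By Section C.1, $yf(z+\xi)\ge\gamma_z-4\Lambda\sqrt d$ on the whole cube. Under the first condition this is at least $c\Gamma$, provided $c_1$ is small.

For the second claim, the identity $\sigma(t)-\sigma(-t)=t$ gives
$$f(\xi)-f(-\xi)=\frac1p\sum_j\epsilon_jA_j\,w_j\cdot\xi.$$
By (I1) and (T2), the live part of the coefficient vector has $\ell_1$ norm at least $(\frac12-\kappa\sqrt p)Q\sqrt d$. So some sign vector $\xi$ satisfies $|f(\xi)|\ge Q\sqrt d/5-\lambda^2d^{-8}$.

By (5), $|f(z+\xi)-f(\xi)|=O(\Gamma)$ for every $z$. Under the second condition with $c_1$ small, the four values $f(z+\xi)$ therefore share a sign and exceed $\Gamma$ in absolute value. Two of these four inputs are misclassified.

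In both cases, the error $\lambda^2d^{-50}$ from Lemma 4 cannot change a sign. ∎

By (2), (T3) and Lemma 8,
$$\frac{dt}{ds}\asymp e^{\gamma_z}.\tag{15}$$
Also $N\le d^{1/(2\sqrt\pi+2)}$, $N_0\to\infty$ and $H\kappa N_0\to0$. So (T1) gives $h_j=BX_j+o(1)$, uniformly in $j$, for $B=O(N_0)$. Fix a small $\varepsilon>0$, depending on $\delta$.

**Lower bound.** The number of neurons with $|X_j|\le1/(4\varepsilon N_0)$ is binomial, with mean of order $p/(\varepsilon N_0)\ge1/\varepsilon$. With probability $1-O(\varepsilon)$ it is at least half its mean.

These neurons have $|h_j|\le\frac12$ as long as $B\le\varepsilon N_0$. Throughout that period,
$$\frac{D\,d}{p^2\max(1,B)^{2\sqrt\pi}}\ge\frac{c\,d}{p\,(\varepsilon N_0)^{2\sqrt\pi+1}}\ge c\,\varepsilon^{-(2\sqrt\pi+1)}.$$
By Lemma 9, the network is never exact in this period. Integrating (15) over the whole period, and over its last unit of $s$, gives
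$$T\ge c\max\big\{L,\ \exp\big(c\lambda^2(\varepsilon N_0)^{\sqrt\pi}\big)\big\}.$$
Bounding the maximum below by the geometric mean proves item 1.

**Upper bound.** Suppose that $N_0=N$, and take $B=N/\varepsilon$. Every live neuron has $|X_j|\le2\varepsilon/N$. The expected number of such neurons is $O(\varepsilon p/N)$, so with probability $1-O(\varepsilon)$ there are fewer than $p/N$ of them.

If $N=p$, this means that $D=0$. Otherwise,
$$D\le p/N=\varepsilon^{2\sqrt\pi}p^2B^{2\sqrt\pi}/d.$$
In either case the network is exact by Lemma 9. By (15), the elapsed time is at most $O(L)\exp\big(O(\lambda^2B^{\sqrt\pi})\big)$. This proves item 2.

**Test error.** Choose $s$ with $\Gamma(s)=\min\{\log\log L,\ \lambda^2N_0^{\sqrt\pi}\}$, which tends to infinity. By (15), the elapsed time is $O(L)+e^{O(\Gamma)}=O(L)$. All four margins tend to infinity, so (6) gives both claims of item 3.

**Limit law.** Let $X_{\min}=\min_j|X_j|$. The density of $X$ converges uniformly near zero to a positive continuous limit. Hence $pX_{\min}$ converges in law to an exponential variable.

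For $B\le(1-\varepsilon)/X_{\min}$ we have $D\ge\varepsilon^2/4$. Meanwhile, the second threshold in Lemma 9 has order at most $p^{2\sqrt\pi+2}/d=o(1)$ in probability. So the network is not exact in this period. At $B=(1+\varepsilon)/X_{\min}$ we have $D=0$, and it is exact.

As $B\to\infty$, Lemma 8 and (15) give $\log t=(c_*+o(1))\lambda^2B^{\sqrt\pi}+O(\log L)$. Letting $\varepsilon\to0$, we conclude that
$$\frac{\log T}{\lambda^2p^{\sqrt\pi}}-c_*\,(pX_{\min})^{-\sqrt\pi}\longrightarrow0\quad\text{in probability}.$$
This is the stated Fréchet law. ∎
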